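\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\def\R{\mathbb R}
\def\ta{\mathsf a}
\def\tb{\mathsf b}
\def\tc{\mathsf c}

\title{\LARGE \bf Detailed balance is necessary and sufficient for line-of-sight barrier feedback to be safe in teams of every size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barrier feedback based on the divergent flow keeps two second-order agents apart however they divide the avoidance effort. This paper determines when the guarantee survives summation over all pairs in a team of equal balls in $\R^m$, $m\ge2$. Suppose that there are finitely many types of agent and that type $\ta$ reacts to type $\tb$ with a constant gain $K_{\ta\tb}>0$. We prove that the feedback is safe for every team if and only if $K$ satisfies detailed balance. Otherwise some finite team collides from an open set of initial states. The same team defeats every repulsive line-of-sight law with these gains, even a centralized one, if its action between separated agents grows at most quadratically with the velocities. For the one-sided divergent flow with relative gain mismatch at most $\epsilon$, the smallest team that can collide has between $1/\epsilon$ and $9/\epsilon+8$ agents. Finite-time escape to infinity is also excluded when the team size $n$ satisfies $2\epsilon n^{3/2}\le1$. Finally, damping the transverse relative velocity as well restores safety for all gains between two positive bounds, under arbitrary switching among sensing digraphs that satisfy a simple path condition.
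\end{abstract}

\section{INTRODUCTION}
Reactive collision avoidance is often designed for two robots and then applied to a team by adding one term per neighbor. The two robots of a pair need not react equally. They may have different priorities or actuators, or their gains may simply be calibrated differently. This is harmless for an isolated pair, whose relative motion depends only on the sum of the two gains. Whether it is harmless for a team is the subject of this paper.

Additive designs go back to artificial potentials \cite{khatib}. Tang, Cunha, Hamel and Silvestre \cite{tang} replaced the potential by a damping term proportional to the \emph{divergent flow} $\dot d/d$, where $d$ is the gap between two agents. Their feedback is explicit, so it has none of the feasibility problems of optimization-based filters such as \cite{wang}. They proved safety between consecutive agents of a directed chain and left general and switching topologies open. The method has since been applied to platoons, again on a chain \cite{chen}, and to one robot among static obstacles \cite{smaili}. For unequal couplings, it is known that detailed balance lets one absorb the asymmetry into fictitious masses and recover an energy function \cite{chu,ivlev}. That makes it a convenient hypothesis, but does not show that safety depends on it.

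A related literature concerns Cucker--Smale models with singular weights, which damp the whole relative velocity. With symmetric couplings, \cite{carrillo} proves collision avoidance for point agents with weight $d^{-1}$ and for balls with weight $d^{-2}$, and \cite{choi} adds formation control. For point agents on a fixed digraph, Jung et al.\ \cite{jung} give conditions for collision avoidance in terms of sources of the graph, and show that collisions can also occur.

This paper shows that detailed balance is necessary for safety. For double integrators in dimension at least two, with nominal inputs of linear growth, we prove the following.
\begin{enumerate}
\item With constant positive gains that depend on the agents' types, the divergent flow is safe for all teams exactly under detailed balance. Any violation, however small, produces a team that collides under the divergent flow and under every repulsive line-of-sight law in the class defined in Section III.
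\item For the one-sided divergent flow, a relative gain mismatch $\epsilon$ first allows collisions at a team size of order $1/\epsilon$. Escape to infinity in finite time is excluded only up to sizes of order $\epsilon^{-2/3}$.
\item If the transverse flow is also damped, no balance is needed. The sensing digraph may then switch without dwell time, provided that it covers the same pairs and never contains a \emph{pinch}.
\end{enumerate}
The key ingredient is a pinwheel-shaped packing in which every available repulsion decreases a fixed positive combination of the gaps. Sufficiency in 1) is a routine energy and virial argument; the contribution there is necessity. The graph condition in 3) is of the same kind as those of \cite{jung}, and we do not claim it as new for fixed graphs. The contribution there is the treatment of arbitrary switching, with a bound on the inputs. All results concern safety, and none asserts global convergence to a formation.

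Section II collects notation and matrix facts. Section III states the results, Section IV works out an eight-agent example, and Section V lists open questions. The proofs are in the Appendix.

\section{Preliminaries on graphs and matrices}
We write $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors or matrices are entrywise. For nonzero $x,x'\in\R^m$, convexity of the norm gives
\begin{equation}\label{eq:mono}
(x-x')^\top\Big(\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\Big)\ge0 .
\end{equation}

Let $\mathcal G$ be a digraph on $\{1,\dots,n\}$, and let $\mathcal N_i$ be the set of agents that $i$ \emph{senses}. A \emph{link} is a pair $\{i,j\}$ in which at least one agent senses the other. A \emph{path} is a sequence of distinct agents in which consecutive ones are linked. A \emph{pinch} is a path $i_0,\dots,i_s$, $s\ge2$, such that $i_0$ does not sense $i_1$ and $i_s$ does not sense $i_{s-1}$. Undirected graphs have no pinch, even after one agent is made a leader that senses nobody. Neither does the chain of \cite{tang}.

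A matrix $K$ with positive entries, indexed by a finite set of \emph{types}, satisfies \emph{detailed balance} if there are numbers $M_\ta>0$ with $M_\ta K_{\ta\tb}=M_\tb K_{\tb\ta}$ for all $\ta,\tb$. This holds if and only if all the ratios
\begin{equation}\label{eq:kappa}
\kappa=\frac{K_{\ta\tb}K_{\tb\tc}K_{\tc\ta}}{K_{\tb\ta}K_{\tc\tb}K_{\ta\tc}}
\end{equation}
equal one (Kolmogorov's criterion; take $M_\ta=K_{1\ta}/K_{\ta1}$). If it fails, some ordered triple has $\kappa>1$.

For a square matrix $R$ with nonpositive off-diagonal entries, let $\chi(R)$ be the smallest real part of its eigenvalues. We use two standard facts \cite[Chs.~2 and 6]{berman}. If $\chi(R)>0$, then $R^{-1}\ge0$. If $R$ is irreducible, then $\chi(R)$ is an eigenvalue with positive left and right eigenvectors, and $\chi(R')>\chi(R)$ for every proper principal submatrix $R'$.

\section{Reactive collision avoidance with unequal gains}
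Consider $n$ agents in $\R^m$, $m\ge2$, with dynamics
\begin{equation}\label{eq:sys}
\dot p_i=v_i,\qquad \dot v_i=u_i=u_i^n+u_i^b ,
\end{equation}
where $u_i^n$ is a nominal input and $u_i^b$ a barrier feedback. Symbols without an index denote stacked vectors. Given a safety distance $r>0$, set
\begin{gather*}
d_{ij}=\|p_i-p_j\|-r,\qquad g_{ij}=\frac{p_i-p_j}{\|p_i-p_j\|},\\
\nu_{ij}=v_i-v_j,\qquad \dot d_{ij}=g_{ij}^\top\nu_{ij}.
\end{gather*}
The free space $\mathcal F$ consists of the configurations with $d_{ij}>0$ on every link. Until Section III-C, every agent senses all others.

All inputs are measurable in $t$ and locally Lipschitz on $\mathcal F\times\R^{mn}$, uniformly on bounded time intervals. Each initial state in this set then has a unique maximal solution, defined on some interval $[0,T)$.

\begin{assumption}\label{ass}
On each bounded time interval there is a constant $C$ such that $\|u^n(t,p,v)\|\le C(1+\|p\|+\|v\|)$.
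\end{assumption}

This covers PD formation controllers on any graph, the fully distributed nominal law of \cite{tang}, and bounded disturbances.

A solution \emph{collides} if $T<\infty$ and $p(t)$ tends, as $t\to T$, to a configuration in which some link has zero gap. Its speed need not stay bounded. The closed loop is \emph{safe} if $T=\infty$ for every initial state.

A \emph{line-of-sight feedback} has the form
\begin{equation}\label{eq:los}
u_i^b=\sum_{j\ne i}k_{ij}\lambda_{ij}\,g_{ij},\qquad \lambda_{ij}=\lambda_{ji}.
\end{equation}
The intensity $\lambda_{ij}$ is common to the pair, and the gains $k_{ij},k_{ji}>0$ divide the effort. Fix $\bar d>0$ and a Lipschitz cutoff $\sigma:[0,\infty)\to[0,1]$ equal to one on $[0,\bar d]$. The choice $\sigma\equiv1$ is allowed. The divergent flow law of \cite{tang} and its one-sided version are
\begin{align}
\lambda_{ij}&=-\sigma(d_{ij})\,\dot d_{ij}/d_{ij},\label{eq:df}\\
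\lambda_{ij}&=\sigma(d_{ij})\max\{-\dot d_{ij},0\}/d_{ij}.\label{eq:lf}
\end{align}
A \emph{repulsive law} is any family $\lambda_{ij}(t,p,v)\ge0$ such that a bound $\lambda_{ij}\le C(1+\|v\|^2)$ holds on each set where $t$, $p$ and $1/d_{ij}$ are bounded. It may depend on the whole state and may be arbitrarily singular as $d_{ij}\to0$. Examples are \eqref{eq:lf} and gradients of repulsive pair potentials.

\begin{problem}
Determine the gains for which \eqref{eq:los} can be made safe regardless of the number of agents, and the team size at which other gains begin to fail.
\end{problem}

To see what can go wrong, take constant gains. Let $q$ be a configuration with all gaps nonnegative and a nonempty set $A$ of \emph{contacts}, that is, of pairs with zero gap. For $a=\{i,j\}$, let $B_a(p)\in\R^{mn}$ have blocks $k_{ij}g_{ij}$ at $i$, $k_{ji}g_{ji}$ at $j$, and zero elsewhere. Let $B$ have columns $B_a$ and $J$ have rows $\nabla d_a^\top$, for $a\in A$, and put $R=JB$. For weights $c\in\R^A$, the function $h=\sum_{a\in A}c_ad_a$ satisfies
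\begin{equation}\label{eq:h}
\ddot h=v^\top\nabla^2h\,v+\nabla h^\top w+\sum_{a\in A}\lambda_a\,(c^\top R)_a ,
\end{equation}
where $w=u-\sum_{a\in A}\lambda_aB_a$ is not singular at $q$. We call $q$ a \emph{trap} if
\[
c^\top R(q)<0\quad\text{for some }c>0 .
\]
Near a trap, every contact repulsion drives $h$ towards zero. Sign tests of this kind are familiar from the completely-$\mathcal S$ condition for obliquely reflected processes \cite{reiman}.

\begin{lem}\label{lem:trap}
Consider \eqref{eq:sys}, \eqref{eq:los} with constant gains under Assumption \ref{ass}, and let $q$ be a trap. Then:
\begin{enumerate}
\item under every repulsive law, the solutions from a nonempty open set of initial states collide;
\item the same holds under \eqref{eq:df} if $R(q)$ has nonpositive off-diagonal entries and $\chi(R')>0$ for each of its proper principal submatrices $R'$;
\item under \eqref{eq:lf}, if $\sigma$ vanishes near the nonzero gaps of $q$, every state at rest is led to a collision by some open-loop input $u^n(t)$ of arbitrarily small supremum norm.
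\end{enumerate}
\end{lem}

See Appendix \ref{app:trap} for the proof. It is not obvious that traps exist, since there are no walls and repulsion always pushes the outermost agents outwards. They are built on the following pattern.

A \emph{pinwheel} of order $N$ consists of $8N$ agents. Of these, $4N$ form an oriented cycle in which every $N$th agent is a \emph{corner}. A path with $N$ further agents, called an \emph{arm}, is attached to each corner. The part of the cycle from one corner to the next is a \emph{side}. The four sides and four arms are the \emph{rods}. We number the agents of a rod $0,\dots,N$ from the corner where it starts.

\begin{lem}\label{lem:pin}
Suppose that a team with constant positive gains contains a pinwheel in which the ratios $\rho_l=k_{l,l+1}/k_{l+1,l}$ are the same on all eight rods and satisfy $\rho_0\cdots\rho_{N-1}>8$. Then the team has a trap that meets the hypothesis of Lemma \ref{lem:trap}, item 2).
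\end{lem}

The construction is in Appendix \ref{app:pin}. Since only the product of the ratios matters, long rods can amplify an arbitrarily weak asymmetry.

\subsection{Characterization of the safe gains}
Given a matrix $K$, a \emph{team} assigns a type $\tau(i)$ to each of finitely many agents and uses the gains $k_{ij}=K_{\tau(i)\tau(j)}$.

\begin{thm}\label{thm:main}
Consider \eqref{eq:sys}, \eqref{eq:los} under Assumption \ref{ass}, with gains given by a positive matrix $K$.
\begin{enumerate}
\item If $K$ satisfies detailed balance, then \eqref{eq:df} and \eqref{eq:lf} are safe for every team and every nominal input.
\item Otherwise, let $\kappa>1$ be one of the ratios \eqref{eq:kappa}. There is a team of
\[
n=24\big(\lfloor\ln8/\ln\kappa\rfloor+1\big)
\]
agents such that, for every nominal input, the law \eqref{eq:df} and every repulsive law each lead to a collision from a nonempty open set of initial states.
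\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:main}. In design terms, the share of the effort taken by type $\ta$ against type $\tb$ must have the form $M_\tb/(M_\ta+M_\tb)$. Priorities may be as unequal as desired, but they must come from one number per type. With three or more types, the admissible matrices form a closed set of measure zero.

\subsection{Tolerance to gain mismatch}
Exact balance cannot be expected in practice, so the team size at which a mismatch matters is of interest. Let the gains be measurable functions of time with values in $[\underline k,\bar k]\subset(0,\infty)$, and suppose that for some $\epsilon\in(0,1)$
\begin{equation}\label{eq:eps}
|k_{ij}-k_{ji}|\le\epsilon\,(k_{ij}+k_{ji})\quad\text{for all }i\ne j .
\end{equation}

\begin{thm}\label{thm:tol}
Consider \eqref{eq:sys}, \eqref{eq:los} under Assumption \ref{ass}.
\begin{enumerate}
\item If \eqref{eq:eps} holds and $(n-1)\epsilon<1$, no solution collides under \eqref{eq:lf}. Moreover, $T<\infty$ is possible only if the diameter of the team is unbounded on $[0,T)$.
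\item If \eqref{eq:eps} holds and $2\epsilon n^{3/2}\le1$, then \eqref{eq:lf} is safe.
\item Let $n\ge8(\lfloor\ln8/(2\epsilon)\rfloor+1)$, a threshold smaller than $9/\epsilon+8$. Then there are constant gains in $\{1-\epsilon,1,1+\epsilon\}$, which satisfy \eqref{eq:eps}, such that \eqref{eq:df} and every repulsive law each lead to a collision from a nonempty open set.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:tol}. The bounds do not depend on the dimension or on the size of the gains. For $\epsilon=1\%$ and the law \eqref{eq:lf}, $100$ agents cannot collide, while $832$ can.

\subsection{Full-flow feedback on directed and switching topologies}
Theorem \ref{thm:main} suggests that a design insensitive to the gains should act off the line of sight. It is enough to keep the transverse component that \eqref{eq:df} discards:
\begin{equation}\label{eq:full}
u_i^b=-\sum_{j\in\mathcal N_i(t)}k_{ij}(t)\,\sigma(d_{ij})\,\frac{\nu_{ij}}{d_{ij}} .
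\end{equation}
This is a singular Cucker--Smale coupling. The projection of each term on $g_{ij}$ is the divergent flow feedback. The gains are measurable with values in $[\underline k,\bar k]$, and no relation between $k_{ij}$ and $k_{ji}$ is assumed.

\begin{thm}\label{thm:full}
Consider \eqref{eq:sys}, \eqref{eq:full} under Assumption \ref{ass}. Let $\mathcal G(t)$ be a measurable family of digraphs with a common set of links.
\begin{enumerate}
\item If no $\mathcal G(t)$ has a pinch, the closed loop is safe.
\item In that case, $u^b$ is bounded on $[0,\infty)$ along every solution for which $u^n$ and the relative velocities on the links are bounded.
\item If $\mathcal G$ is fixed and has a pinch, $u^n=0$, and $\sigma$ vanishes on $[r,\infty)$, then some solution collides.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:full}. On the complete graph, \eqref{eq:full} protects all pairs in every team and for every positive $K$. If the support of $\sigma$ stays away from the desired gaps, the feedback vanishes near the desired formation, so the local stability of the nominal controller is unchanged.

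\section{An eight-agent example}
The smallest pinwheel can be checked by hand. Put four agents at the corners of $[0,r]^2$. Put a fifth at $-r(2,1)/\sqrt5$, and three more at its images under quarter turns about the center of the square. Each corner agent reacts with gain $9$ to the next corner counterclockwise and to its outer neighbor. Both react to it with gain $1$.

Apply an intensity $\lambda$ on the four sides and $\lambda'$ on the four arms. The resulting accelerations of the side gaps $d$ and the arm gaps $d'$ are
\[
\ddot d=10\lambda-\tfrac{27}{\sqrt5}\lambda',\qquad
\ddot d'=-\tfrac{19}{\sqrt5}\lambda+10\lambda' .
\]
Each intensity opens its own gaps. Nevertheless,
\[
17\,\ddot d+9\sqrt5\,\ddot d'=-\lambda-\tfrac{9}{\sqrt5}\lambda' ,
\]
so no choice of $\lambda,\lambda'\ge0$ opens both kinds, and a stronger reaction makes the weighted gap close faster.

\section{Conclusion}
For gains determined by types, line-of-sight barrier feedback extends from pairs to all teams exactly when it obeys Newton's third law for suitable masses. A mismatch $\epsilon$ allows collisions under the one-sided law once the team size reaches order $1/\epsilon$, and transverse damping removes the restriction. Two questions remain open: 1) whether finite-time escape is impossible throughout the range $(n-1)\epsilon<1$, and 2) whether items 1) and 2) of Theorem \ref{thm:tol} also hold for the two-sided law \eqref{eq:df}.

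\appendix
Below, $C$ denotes positive constants that may change from line to line. For every feedback in this paper,
\begin{equation}\label{eq:ext}
T<\infty\ \text{ and }\ \int_0^T\|v\|\,dt<\infty\ \text{ imply a collision.}
\end{equation}
Indeed, $p(t)$ then converges. If the limit were in $\mathcal F$, we would have $\|u\|\le C(1+\|v\|^2)$, and hence $\frac{d}{dt}\ln(1+\|v\|)\le C(1+\|v\|)$. The state would stay in a compact subset of $\mathcal F\times\R^{mn}$, contrary to maximality.

\subsection{Proof of Lemma \ref{lem:trap}}\label{app:trap}
\begin{proof}
Normalize $\sum_ac_a=1$, so that $\nabla h(q)^\top q=r$. Note that $(c^\top R)_a=\nabla h^\top B_a$. Choose a closed ball $U$ centered at $q$ on which the gaps outside $A$ are positive, the gaps in $A$ are below $\bar d$, and $c^\top R(p)<0$. Initial positions will satisfy $\|p(0)-q\|<\eta$, so $h_0:=h(p(0))=O(\eta)$. No constant depends on $\eta$.

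{\it Proof of item 1):}
Choose $\delta\in(0,1]$ such that $\delta\|q\|<r$ and $\nabla h^\top B_a\le-\delta\|B_a\|$ on $U$ for all $a\in A$. Consider the initial states with
\[
p\in\mathcal F,\quad\|p-q\|<\eta,\quad\|v\|>1,\quad\nabla h^\top v<-\delta\|v\| .
\]
This set is open. It contains the states in which $p$ is a slight dilation of $q$ and $v=-2q/\|q\|$. Define
\begin{gather*}
V(t)=\max_{[0,t]}\|v\|,\qquad \ell(t)=\int_0^tV,\\
Y(t)=\int_0^t\sum_{a\in A}\lambda_a\|B_a\| .
\end{gather*}
Since $\ell$ bounds both $t$ and $\|p(t)-p(0)\|$, there is $\ell_0>0$ such that, for small $\eta$, we have $t\le1$ and $p\in U$ while $\ell\le\ell_0$. In that range $\|w\|\le CV^2$. Integrate \eqref{eq:sys} and \eqref{eq:h}, using $\int_0^tV^2\le\ell V$ and the monotonicity of $Y$, to get
\begin{align*}
V&\le V(0)+Y+C_1\ell V,\\
-\dot h&\ge\delta V(0)+\delta Y-C_1\ell V .
\end{align*}
Thus $-\dot h\ge(\delta-2C_1\ell)V$. After reducing $\ell_0$, this gives $-\dot h\ge\delta V/2$. Since $h>0$, it follows that $\ell\le2h_0/\delta$, which is less than $\ell_0$ for small $\eta$. The bound therefore holds on all of $[0,T)$, and \eqref{eq:ext} applies.

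{\it Proof of item 2):}
The intensities may now be negative, so we work with their integrals. For $b\in A$, let $R^b$ be $R(q)$ with row and column $b$ removed, and put $\gamma^b=2(R^b)^{-1}\mathbf 1>0$. For $y\in\R^A$ with $y\ge0$, define
\[
\Theta_b(y)=\max_{a\ne b}\,y_a/\gamma_a^b .
\]
If $a$ attains this maximum, the signs of the entries give $(R(q)y)_a\ge2\Theta_b-Cy_b$. Write $|y|=\sum_ay_a$, so that $|y|\le C(\Theta_b+y_b)$. After shrinking $U$, every maximizing $a$ therefore satisfies
\begin{equation}\label{eq:dom}
(R(p)y)_a\ge\Theta_b-Cy_b\qquad\text{for all }p\in U .
\end{equation}

Along a solution, set
\[
D=\frac{3h_0}{\min_ac_a},\qquad y_a=\ln\frac{D}{d_a},\qquad z=v-B(p)y .
\]
On $U$ we have $\lambda_a=\dot y_a$, and hence
\begin{equation}\label{eq:z}
\dot z=w-\dot By,\qquad \dot d_a=(Jz+Ry)_a .
\end{equation}
If $h\le h_0$, then $y_a\ge1$ for all $a$. Since $\dot h=\nabla h^\top z+c^\top Ry$, there is $\zeta\in(0,1]$ such that $p\in U$, $h\le h_0$ and $\|z\|\le\zeta$ imply
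\begin{equation}\label{eq:boot}
1\le|y|\le-C\dot h,\qquad\|v\|\le C|y| .
\end{equation}
Take the initial states with $p\in\mathcal F$, $\|p-q\|<\eta$, $\|z\|<\zeta/2$, and $d_a>h_0/2$ for all $a\in A$. This open set is nonempty, because dilations of $q$ have $d_a=h_0$. On it, $|y(0)|\le C$. Let $[0,T')$ be the largest subinterval of $[0,T)$ on which $t<1$, $p$ is interior to $U$, and $\|z\|<\zeta$. There $h$ decreases and \eqref{eq:boot} holds. We claim that
\begin{equation}\label{eq:log}
|y(t)|\le C\Lambda,\qquad\Lambda:=\ln\big(D/h(t)\big)\ge1 .
\end{equation}

As $\Lambda$ increases with $t$, it suffices to consider times at which $|y(t)|$ equals $Y:=\max_{[0,t]}|y|$. Choose $b$ with $d_b(t)\ge h(t)$. On $[0,t]$ we have $|\dot d_b|\le C_2Y$. Put $\Delta=h(t)/(2C_2Y)$ and $I=[\max\{0,t-\Delta\},t]$. On $I$ we have $d_b\ge h(t)/2$, so $y_b\le2\Lambda$. By \eqref{eq:dom} and \eqref{eq:z}, there is $C_3$ such that every maximizing index has $\dot d_a\ge1$ at those times of $I$ at which $\Theta_b>C_3\Lambda$. In particular, $\Theta_b$ decreases whenever it exceeds $C_3\Lambda$.

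Suppose that $\Theta_b(t)>C_3\Lambda$. Then $\Theta_b$ exceeds this level and decreases throughout $I$. If $0\in I$, then $\Theta_b(t)\le\Theta_b(0)\le C$. Otherwise, let $\underline\gamma$ and $\bar\gamma$ be the extreme entries of $\gamma^b$, and put $E=e^{-\underline\gamma\Theta_b}$. A maximizing index has $d_a\le DE$, so almost everywhere on $I$
\[
\dot E=\frac{\underline\gamma\,E\,\dot d_a}{\gamma^b_a\,d_a}\ge\frac{\underline\gamma}{\bar\gamma D}.
\]
Thus $E(t)\ge\underline\gamma\Delta/(\bar\gamma D)$, which gives $\Theta_b(t)\le C(\Lambda+\ln Y)$. In every case $Y\le C(\Lambda+\ln Y)$, and \eqref{eq:log} follows.

Under \eqref{eq:df}, $\|w\|\le C(1+\|v\|)$, so $\|\dot z\|\le C|y|^2$. By \eqref{eq:boot} and \eqref{eq:log},
\[
\|z(t)-z(0)\|\le C\int_0^{h_0}\ln\frac Dx\,dx\le Ch_0 .
\]
Also, \eqref{eq:boot} gives $t+\int_0^t\|v\|\le Ch_0$. For small $\eta$, none of the three conditions that define $T'$ can fail. Hence $T'=T$, and \eqref{eq:ext} applies.

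{\it Proof of item 3):}
The open set $\mathcal F$ is connected. Indeed, for $m\ge2$ any two configurations are joined by a path of configurations of distinct points, and a large dilation of that path lies in $\mathcal F$. Choose a smooth curve $\pi:[0,\infty)\to\mathcal F$ with $\pi(0)=p(0)$, $\pi'(0)=0$, and $\pi(s)=(1+e^{-s})q$ for large $s$. Along $p(t)=\pi(\omega t)$ with $\omega\le1$, both $\ddot p$ and all $\dot d_{ij}/d_{ij}$ are $O(\omega)$, uniformly in $t$. This motion is therefore the solution for an open-loop input of size $O(\omega)$.

Switch the input off at a late time. Then $p$ is as close to $q$ as desired and $\nabla h^\top v<-\delta\|v\|$. From that time on, $w=0$ near $q$. The estimates of item 1) now hold without the conditions $\|v\|>1$ and $t\le1$, with constants independent of the speed. They bound $\ell$, and hence also $T$, because $V$ is positive and nondecreasing.
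\end{proof}

\subsection{Proof of Lemma \ref{lem:pin}}\label{app:pin}
\begin{proof}
Work in a plane of $\R^m$. For $\alpha\in(0,\pi/2)$, let $\xi=-(\cos\alpha,\sin\alpha)$. Place agent $l$ of the first side at $(lr,0)$ and agent $l$ of the first arm at $lr\xi$. Obtain the other rods by counterclockwise quarter turns about the center of the square $[0,Nr]^2$. Put any remaining agents far from these and from each other.

The contacts are exactly the consecutive pairs on the rods. This is clear within a rod and among the sides. A point $x\ne0$ of the square has $x^\top\xi\le0$, so $\|x-lr\xi\|>r$ for $l\ge1$. Finally, the outer agents of different arms are strictly separated by a strip of width $Nr$.

For distinct contacts $a=\{i,j\}$ and $b=\{i,l\}$ we have $R_{ab}=k_{il}\,g_{ij}^\top g_{il}$. This is negative for consecutive contacts of a rod, and for an arm contact and a side contact at the same corner. All other off-diagonal entries vanish. Hence $R$ is irreducible with nonpositive off-diagonal entries. We write $\chi(\alpha)=\chi(R)$, a continuous function.

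Given weights $c$, let $F_i=\sum_jc_{ij}g_{ij}$ be the $i$th block of $\nabla h$. On a rod, let $f_l$ be the component of $F$ at agent $l$ in the direction of increasing $l$. Then
\begin{equation}\label{eq:rod}
(c^\top R)_{\{l,l+1\}}=k_{l+1,l}\,(f_{l+1}-\rho_lf_l).
\end{equation}

First take $\alpha_0=\arctan\frac12$, so that $\xi=-(2,1)/\sqrt5$. Set $P_0=1$ and $P_{l+1}=\vartheta\rho_lP_l$, with $\vartheta\in(0,1)$ chosen so that $P_N=8$. Let $S=\sum_{l=1}^NP_l\ge8$ and $\gamma=\sqrt5\,(S+1)/S$. Give the contact $\{l,l+1\}$ the weight
\[
S+1+\sum_{j=l+1}^NP_j\ \text{ on a side},\qquad
\gamma\sum_{j=l+1}^NP_j\ \text{ on an arm}.
\]
Then $f_l=P_l$ for $0<l<N$ on a side, and $f_l=\gamma P_l$ for $0<l\le N$ on an arm. At the first corner,
\begin{align*}
F&=-(2S+1)(1,0)-(S+9)(0,1)+(S+1)(2,1)\\
&=(1,-8),
\end{align*}
and by symmetry $F=(8,1)$ at the second. So $f_0=P_0$ and $f_N=P_N$ on a side as well. On an arm, $f_0=6/\sqrt5>9\sqrt5/8\ge\gamma P_0$. Hence $f_{l+1}<\rho_lf_l$ at every contact, and $c^\top R<0$ by \eqref{eq:rod}. Multiplying by a positive right eigenvector shows that $\chi(\alpha_0)<0$.

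Next take $\alpha=\pi/4$, with weight $1$ on the sides and $\sqrt2$ on the arms. Then $F$ vanishes except at the tips of the arms, where $f_N=\sqrt2$. So $c^\top R$ is nonnegative and nonzero, and $\chi(\pi/4)>0$.

Let $\alpha_1$ be the first zero of $\chi$ after $\alpha_0$. At $\alpha_1$, every proper principal submatrix has $\chi(R')>0$. For $\alpha$ slightly below $\alpha_1$ this remains true, while $\chi(\alpha)<0$. A positive left eigenvector $c$ then gives $c^\top R=\chi(\alpha)c^\top<0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
{\it Proof of item 1):}
Put $M_i=M_{\tau(i)}$ and $s_{ij}=M_ik_{ij}=s_{ji}$, and suppose that $T<\infty$. Both laws satisfy $\lambda_{ij}\dot d_{ij}\le0$, so
\[
\frac{d}{dt}\sum_i\tfrac12M_i\|v_i\|^2\le\sum_iM_iv_i^\top u_i^n .
\]
By Gronwall's inequality, $p$, $v$ and $u^n$ are bounded on $[0,T)$. Let $\Gamma(d)=\int_{\bar d}^d\sigma(x)(x+r)x^{-1}dx$. Both laws also satisfy $\lambda_{ij}(d_{ij}+r)\ge-\frac d{dt}\Gamma(d_{ij})$. Therefore
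\begin{multline*}
\frac d{dt}\Big(\sum_iM_ip_i^\top v_i+\sum_{i<j}s_{ij}\Gamma(d_{ij})\Big)\\
\ge\sum_iM_i\big(\|v_i\|^2+p_i^\top u_i^n\big)\ge-C .
\end{multline*}
So $\sum_{i<j}s_{ij}\Gamma(d_{ij})$ is bounded below, while each term is bounded above. Since $\Gamma(d)\to-\infty$ as $d\to0$, all gaps stay away from zero. This contradicts maximality.

{\it Proof of item 2):}
Take a pinwheel of order $N=3(\lfloor\ln8/\ln\kappa\rfloor+1)$. Give agent $l$ of each rod the type $\ta$, $\tb$ or $\tc$ according as $l\equiv0$, $1$ or $2$ modulo $3$. This is consistent, because all corners receive type $\ta$. The product of the ratios on a rod is $\kappa^{N/3}>8$, so Lemmas \ref{lem:pin} and \ref{lem:trap} apply.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tol}}\label{app:tol}
\begin{proof}
For items 1) and 2), put
\[
\mu_{ij}=\frac{k_{ij}+k_{ji}}2\,\lambda_{ij}\ge0,\qquad
\theta_{ij}=\frac{k_{ij}-k_{ji}}{k_{ij}+k_{ji}} .
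\]
Then $u^b=\sum_a\mu_aB_a^{\theta_a}$. Here, for $a=\{i,j\}$ with $i<j$, the vector $B_a^\theta$ has blocks $(1+\theta)g_{ij}$ at $i$ and $(1-\theta)g_{ji}$ at $j$. Suppose that $T<\infty$, and set
\[
\ell=\int_0^t\|v\|,\qquad W=\int_0^t\|u^n\|,\qquad Y=\int_0^t\sum_a\mu_a .
\]
Assumption \ref{ass} gives $W\le C(1+\ell)$.

We use the convex function $\Phi=\sum_{i<j}\|p_i-p_j\|$, a particle version of the interaction Morawetz functional \cite{ckstt}. Its gradient has blocks $G_i=\sum_{l\ne i}g_{il}$, so $\|G_i\|\le n-1$ and $\|\nabla\Phi\|\le n^{3/2}$. By \eqref{eq:mono}, $g_{ij}^\top(g_{il}-g_{jl})\ge0$ for $l\ne i,j$, and so $g_{ij}^\top(G_i-G_j)\ge2$. Hence, for $|\theta|\le\epsilon$,
\[
\nabla\Phi^\top B_a^\theta\ge\delta:=2-2(n-1)\epsilon .
\]
Convexity gives $\ddot\Phi\ge\nabla\Phi^\top u$, and therefore
\begin{equation}\label{eq:mor}
\delta Y\le\dot\Phi(t)-\dot\Phi(0)+n^{3/2}W .
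\end{equation}

{\it Proof of item 1):}
Assume that the diameter, and hence $\Phi$, is bounded on $[0,T)$. This is the case for a colliding solution. From $\|v\|\le\|v(0)\|+W+CY$ and \eqref{eq:mor} we get $\dot\ell\le C(1+\ell)+C'\dot\Phi$. Integration and Gronwall's inequality show that $\ell$ and $W$ are bounded. By \eqref{eq:ext}, $p$ tends to a configuration $q$ with a nonempty contact set $A$.

Let $y\in\R^A$ be nonnegative and nonzero, and put $F=J(q)^\top y$. Fix $i$, and set $\xi_i=0$ and $\xi_l=g_{li}$ for $l\ne i$. In the identity
\[
\sum_lF_l^\top\xi_l=\sum_{\{j,l\}\in A}y_{jl}\,g_{jl}^\top(\xi_j-\xi_l),
\]
a contact containing $i$ contributes its weight. The other contributions are nonnegative by \eqref{eq:mono}. Thus $\sum_jy_{ij}\le\sum_{l\ne i}\|F_l\|$, and in particular $F\ne0$. For any $|\theta_a|\le\epsilon$,
\begin{align*}
y^\top\sum_{a\in A}y_aJB_a^{\theta_a}
&\ge\|F\|^2-\epsilon\sum_i\|F_i\|\sum_{l\ne i}\|F_l\|\\
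&\ge\big(1-(n-1)\epsilon\big)\|F\|^2>0 .
\end{align*}
Since $B_a^\theta$ is affine in $\theta$, the compact convex hull of the vectors $JB_a^\theta$, with $a\in A$ and $|\theta|\le\epsilon$, does not meet the nonpositive orthant. Strict separation gives a nonzero $c\ge0$ and $\delta'>0$ with $c^\top JB_a^\theta\ge\delta'$ for all such $a$ and $\theta$, on a neighborhood of $q$.

The function $h=\sum_ac_ad_a$ is convex in $p$. Along the solution it is positive and tends to zero. The intensities outside $A$ are at most $C\|v\|$. So on some interval $[t_0,T)$,
\[
\ddot h\ge\delta'\sum_{a\in A}\mu_a-C\big(\|u^n\|+\|v\|\big),
\]
and $\sigma(d_a)=1$ for $a\in A$. The last term is integrable, whereas
\[
\int_{t_0}^t\mu_a\ge\underline k\ln\frac{d_a(t_0)}{d_a(t)}\to\infty .
\]
Hence $\dot h\to+\infty$, and $h$ increases near $T$. This is a contradiction.

{\it Proof of item 2):}
The power of the pair $\{i,j\}$ is
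\[
\mu_{ij}\big(\dot d_{ij}+\theta_{ij}\,g_{ij}^\top(v_i+v_j)\big)\le\sqrt2\,\epsilon\,\mu_{ij}\|v\| .
\]
So $\|v\|\le\|v(0)\|+W+\sqrt2\,\epsilon Y$. Here $\delta\ge1$, and \eqref{eq:mor} gives $Y\le n^{3/2}(\|v\|+\|v(0)\|+W)$. Since $\sqrt2\,\epsilon n^{3/2}\le1/\sqrt2$, we obtain $\|v\|\le6(\|v(0)\|+W)$. By Gronwall's inequality $\ell$ is bounded, and item 1) excludes $T<\infty$.

{\it Proof of item 3):}
Take a pinwheel of order $N=\lfloor\ln8/(2\epsilon)\rfloor+1$. Set $k_{l,l+1}=1+\epsilon$ and $k_{l+1,l}=1-\epsilon$ on its rods, and set all other gains to one. Then $\rho_l\ge e^{2\epsilon}$ and $e^{2\epsilon N}>8$, so Lemmas \ref{lem:pin} and \ref{lem:trap} apply.
\end{proof}

\subsection{Proof of Theorem \ref{thm:full}}\label{app:full}
Along a solution, write \eqref{eq:full} as $u_i^b=\sum_j\omega_{ij}(v_j-v_i)$. On links, $0\le\omega_{ij}\le\bar k/d_{ij}$. Moreover, $\omega_{ij}\ge\underline k/d_{ij}$ when $i$ senses $j$ and $d_{ij}\le\bar d$. The quantity $\max_i\|v_i\|$ grows at a rate of at most $\max_i\|u_i^n\|$, so the state is bounded on bounded time intervals. For items 1) and 2), it is therefore enough to prove the following statement for $T\le\infty$:
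\begin{itemize}
\item[($*$)] If no $\mathcal G(t)$ has a pinch, $\|u^n_i\|\le W$ for all $i$, and $\|\nu_{ij}\|\le L$ on all links during $[0,T)$, then $\|\nu_{ij}\|/d_{ij}$ is bounded on all links during $[0,T)$.
\end{itemize}
Indeed, ($*$) bounds $u^b$ and shows that the gaps decay at most exponentially. We assume its hypotheses, with $L>0$.

Let $S$ be a set of agents connected by its internal links. Let $V_S$ be the diameter of its set of velocities, so $V_S\le nL$. Let $D_S$ be the minimum, over spanning trees of $S$, of the largest gap in the tree, with $D_S=0$ for a singleton. Then $|\dot D_S|\le\min\{L,V_S\}$ almost everywhere. Let $\Psi_S(t,s)$ be the row-stochastic transition matrix of $\dot x_i=\sum_{j\in S}\omega_{ij}(x_j-x_i)$, $i\in S$.

The weights here are unbounded, as in \cite{hendrickx}, but they need not be cut-balanced. We use the following estimate instead.

\begin{lem}\label{lem:con}
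There is $c\in(0,1)$, depending only on $n,\underline k,\bar k,L$, with the following property. If $|S|\ge2$, $D_S(t_0)\le\bar d/2$, and $t_1=t_0+D_S(t_0)/(2L)<T$, then $\Psi_S(t_1,t_0)$ multiplies diameters by at most $1-c$.
\end{lem}

\begin{proof}
Put $\Delta=t_1-t_0$ and $\bar D(t)=D_S(t_0)+L(t-t_0)$. On $[t_0,t_1]$ we have $D_S\le\bar D\le3L\Delta\le\bar d$.

{\it Good times.} Some digraph $\mathcal G_0$ is active on a subset $E_1$ of $[t_0,t_0+\Delta/2]$ of measure $|E_1|\ge2^{-n^2}\Delta/2$. Let $\beta=2^{-n^2}/(4n)$. Let $E_{k+1}$ consist of the $s\in E_k$ such that
\[
|E_k\cap[s,s+\tau]|\ge\beta\tau\quad\text{for all }0<\tau\le\Delta/2 .
\]
Each point of $E_k\setminus E_{k+1}$ is the left end of a subinterval of $[t_0,t_1]$ in which $E_k$ has density below $\beta$. The interiors of these intervals cover all but countably many such points. Any compact subset of their union is covered by finitely many of them, with no point in more than two. Hence $|E_k\setminus E_{k+1}|\le2\beta\Delta$, and $E_n\ne\emptyset$.

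Call $o$ a \emph{root} of a connected set if, along every path in that set ending at $o$, each agent senses the next one in $\mathcal G_0$.

{\it Claim.} For $k\le n$ and $0<\theta\le1/(6L)$ there is $c_k(\theta)>0$, depending otherwise only on $n,\underline k,\bar k$, as follows. Let $S'\subseteq S$ be connected, with $|S'|\le k$. Let $s\in E_k$ satisfy $D:=D_{S'}(s)\le\bar D(s)$. Then some column $o$ of $\Psi_{S'}(t,s)$ has all entries at least $c_k(\theta)$ for all $t\in[s+\theta D,t_1]$. If $S'$ has a root, any root can be taken as $o$.

Note that $\theta D\le\Delta/2$. The least entry of a column is nondecreasing in $t$, so only $t=s+\theta D$ needs attention. Singletons are trivial, and we proceed by induction on $k$.

Take a minimum spanning tree of $S'$ for the gaps at time $s$, and remove a longest link $\{i,j\}$. Its gap is $D$. This leaves connected parts $S_1\ni i$ and $S_2\ni j$ with $D_{S_1}(s),D_{S_2}(s)\le D$. Every link between the parts has gap at least $D$ at time $s$. We can name the parts so that
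\begin{equation}\label{eq:root}
i\text{ is a root of }S_1\text{ and }i\text{ senses }j\text{ in }\mathcal G_0 .
\end{equation}
If a root $o$ of $S'$ is prescribed, put it in $S_2$. It is a root of $S_2$, and \eqref{eq:root} holds because paths in $S_1$ ending at $i$ extend through $j$ to $o$. If none is prescribed, suppose that \eqref{eq:root} fails for both namings. For each naming we get a path that runs inside one part, ends by crossing $\{i,j\}$, and whose first agent does not sense its second. Joined along $\{i,j\}$, the two paths form a pinch. They cannot both reduce to this link, since one of $i,j$ senses the other.

Put $\theta'=\beta\theta/4$ and $c'=c_{k-1}(\theta')$. Let $o$ be the column that the induction hypothesis provides for $S_2$ at time $s$. On $[s,s+\theta D]$, gaps change by at most $D/6$. So each agent's total weight towards the other part is at most $\Omega=2n\bar k/D$. Let $x(t)$ be column $o$ of $e^{\Omega(t-s)}\Psi_{S'}(t,s)$. On each part, $x$ solves that part's own system with a nonnegative source. The source in row $i$ is at least $\omega_{ij}x_j$. By variation of constants, $x\ge c'$ on $S_2$ during $[s+\theta'D,s+\theta D]$, and for $l\in S_1$
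\[
x_l(s+\theta D)\ge\int_s^{s+\theta D}\!\Psi_{S_1}(s+\theta D,\tau)_{li}\,\omega_{ij}(\tau)\,x_j(\tau)\,d\tau .
\]
Restrict the integral to $E_{k-1}\cap[s+\theta'D,s+\theta D/2]$, which has measure at least $\beta\theta D/4$. At such a time $\tau$, both $d_{ij}$ and $D_{S_1}$ are at most $\min\{2D,\bar D(\tau)\}$. Hence $\omega_{ij}\ge\underline k/(2D)$ and $\tau+\theta'D_{S_1}(\tau)\le s+\theta D$. The induction hypothesis for the root $i$ bounds the entry of $\Psi_{S_1}$ below by $c'$. The claim follows with
\[
c_k(\theta)=e^{-2n\bar k\theta}\min\{c',\ c'^2\underline k\beta\theta/8\}.
\]

Apply the claim to $S$, with $s\in E_n$ and $\theta=1/(6L)$. A stochastic matrix with a column bounded below by $c$ multiplies diameters by at most $1-c$. The remaining factor $\Psi_S(s,t_0)$ does not increase them.
\end{proof}

\begin{proof}
{\it Proof of items 1) and 2):}
We show by downward induction on $|S|\ge2$ that $X_S=V_S/D_S$ is bounded on $[0,T)$. The case $|S|=2$ is ($*$). Let $H\ge0$ bound $X_{S'}$ for all connected $S'\supsetneq S$, if there are any. Put $W'=W+n\bar kH$ and
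\[
X_0=\max\Big\{H,\ X_S(0),\ \frac{2nL}{\bar d},\ \frac{2W'}{cL}\Big\}.
\]
Suppose that $X_S>X_0$ at some time. Then $D_S\le\bar d/2$. For a link $\{i,l\}$ with $i\in S$ and $l\notin S$,
\[
HD_S<V_S\le V_{S\cup\{l\}}\le H\max\{D_S,d_{il}\}.
\]
So $d_{il}>D_S$ and $\|\nu_{il}\|\le Hd_{il}$. At such times, the velocities in $S$ obey the system that defines $\Psi_S$, with an input of norm at most $W'$ per agent.

Let $X_S(t)>X_0$, and let $t_0<t$ be the last earlier time with $X_S(t_0)=X_0$. While $t_k\le t$, put $D_k=D_S(t_k)$, $V_k=V_S(t_k)$ and $t_{k+1}=t_k+D_k/(2L)$. There are finitely many such $k$, since $D_S$ has a positive minimum on $[t_0,t]$. The choice of $X_0$ gives $W'D_k/L\le cV_k/2$. For $t_{k+1}\le t$, Lemma \ref{lem:con} yields
\[
V_{k+1}\le(1-c)V_k+W'D_k/L\le(1-c/2)V_k .
\]
Thus $\sum_kV_k\le2nL/c$. On $[t_k,\min\{t,t_{k+1}\}]$ we have $V_S\le2V_k$, and therefore
\[
D_S\ge D_k\big(1-\min\{\tfrac12,V_k/L\}\big)\ge D_k\,e^{-2V_k/L}.
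\]
It follows that $D_S(t)\ge e^{-4n/c}D_0$ and $V_S(t)\le2V_0$. Hence $X_S(t)\le2e^{4n/c}X_0$, which completes the induction.

{\it Proof of item 3):}
Let $i_0,\dots,i_s$ be a pinch. Place $i_l$ on a line at coordinate $l(r+1)$, with velocity $-l$ along the line. Put the other agents at rest, far from these and from each other. Speeds never exceed $s$, so the remote agents play no role before time $1$. The agents of the pinch stay on the line and keep their order, and nonconsecutive ones have gaps larger than $r$. Thus $i_0$ and $i_s$ do not accelerate. Their distance is $s(r+1-t)$, and it must exceed $sr$. Hence $T\le1$, and \eqref{eq:ext} gives a collision.
\end{proof}

\end{document}
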